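# Minimax Size of the Auxiliary Sets for Cut Inference with Log-Lipschitz Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

The cut distribution of a two-module Bayesian model contains an intractable marginal likelihood. The Stochastic Approximation Cut algorithm of Liu and Goudie handles it with two auxiliary sets: $m$ values of the protected parameter $\varphi$, at which the marginal likelihood is learned, and $K$ values of the other parameter $\theta$, at which the likelihood is evaluated. We determine how large these sets must be. We consider every augmented target whose unnormalized density is computable from such information, and allow it to be sampled exactly at no cost. Let the first-module posterior be uniform on $[0,1]^D$, and take the worst case over continuous likelihoods whose logarithm is $\Lambda$-Lipschitz in $\varphi$ for the supremum norm. Then the least $K$ giving total variation error $\varepsilon\le1/4$ is

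$$\frac{\log(1/\varepsilon)}{\max\left\{-\log\left(1-e^{-\Lambda m^{-1/D}}\right),\ (1+\Lambda/D)^{-D}\right\}},$$

up to rounding and to absolute constant factors in $K$, $m$ and $\Lambda$. In particular, when $\Lambda\ge D$, one of the two sets must be exponentially large in $D$. The upper bound uses rejection sampling. The lower bound rests on a direct-sum inequality for rational approximation with a common denominator and nonnegative coefficients.

## 1 Introduction

A Bayesian model assembled from several sources of data is often trusted more in some parts than in others. Cutting feedback stops a doubtful part from affecting the parameters of a trusted one (Liu, Bayarri and Berger, 2009; Plummer, 2015). With two modules, data $Z$ inform a parameter $\varphi$, and data $Y$ depend on $\varphi$ and on a further parameter $\theta$. The cut distribution is

$$p_{cut}(\theta,\varphi)=p(\varphi|Z)\,\frac{p(Y|\theta,\varphi)p(\theta)}{p(Y|\varphi)}.$$

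The factor $p(Y|\varphi)$ is rarely available, so this density cannot be passed to a Metropolis–Hastings algorithm.

Plummer (2015) showed that the obvious Gibbs-style sampler has the wrong limit, and considered remedies based on inner chains and tempered moves. Later methods use coupled chains (Jacob, O'Leary and Atchadé, 2020), variational approximation (Yu, Nott and Smith, 2021), or sequential Monte Carlo, for which Mathews et al. (2024) give finite-sample upper bounds.

The Stochastic Approximation Cut algorithm (SACut) of Liu and Goudie (2020) builds on the adaptive exchange algorithm (Liang et al., 2016). It fixes a set $\Phi_0$ of $m$ values of $\varphi$ and learns $p(Y|\varphi)$ there by Stochastic Approximation Monte Carlo (SAMC; Liang, Liu and Carroll, 2007). It also accumulates a set of auxiliary values of $\theta$, which it reweights for each new $\varphi$. The authors identify the size of the second set as the main computational cost. They note that $m$ grows with the dimension of $\varphi$ but leave the relationship open, and they also leave the rate of convergence open.

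One might hope that a better choice of auxiliary variables would make both sets small. The nearest negative results do not exclude this.

- Jacob and Thiery (2015) show that no general procedure turns nonnegative unbiased estimates of a quantity into nonnegative unbiased estimates of its reciprocal. Their obstruction concerns exactness, and it disappears when the estimates have known positive bounds.
- Block and Polyanskiy (2023) determine, up to logarithmic factors, how many independent draws from a given proposal are needed to select an approximate draw from one target. An augmented model, however, can make its auxiliary variables depend on $\varphi$ and on one another.
- Cui and Liu (2025) observe that a fixed number of prior draws cannot produce an exact posterior draw, because posterior probabilities are rational rather than polynomial functions of prior probabilities. An augmented target has its own normalizing constant, so it does produce rational functions. That constant can cancel finitely many marginal likelihoods exactly.

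In this article we prove a lower bound for all augmented targets computable from $m$ marginal likelihoods and from likelihood evaluations at $K$ values of $\theta$. The bound is for the worst case over likelihoods that are log-Lipschitz in $\varphi$, with $p(\varphi|Z)$ uniform on a cube. Two simple variants of SACut attain it up to constants, simultaneously in $m$, $K$, the Lipschitz constant and the dimension. To our knowledge, no lower bound on this trade-off has been published. For comparison, the standard posterior is represented exactly with $m=0$ and $K=1$, so the cost found here is due entirely to the cut.

Our proof uses the link between conditioned query algorithms and rational functions with nonnegative coefficients, which Cade (2018) established for Boolean functions following Mahadev and de Wolf (2015). It also uses symmetrization in the manner of Minsky and Papert (1969), and a weak form of the inequality of Remez (1936). The new step is to show that separate regions of the $\varphi$ space make additive demands on the degree of the one denominator that they share.

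## 2 Main Result

Write $L(\theta,\varphi)=p(Y|\theta,\varphi)$ and $w(\varphi)=\int L(\theta,\varphi)p(\theta)d\theta$. Let $\pi_\varphi$ be the conditional posterior of $\theta$. We use $\mu$ for Lebesgue measure on $\Phi$, and $|E|$ for the Lebesgue measure of $E\subset\mathbb R$. Distances in $\Phi$ are in the supremum norm, and $\|M\|_{TV}=\sup_B|M(B)|$. The letters $c$ and $C$ denote positive absolute constants, which may change between statements.

**Assumption 1.** (a) $\Theta\subset\mathbb R^d$ is compact and the prior has a known density $p(\theta)$. (b) $\Phi=[0,1]^D$ and $p(\varphi|Z)$ is uniform. (c) For a known $\Lambda>0$, the likelihood belongs to the class $\mathcal L_\Lambda$ of positive continuous functions on $\Theta\times\Phi$ such that

$$|\log L(\theta,\varphi)-\log L(\theta,\varphi')|\le\Lambda\|\varphi-\varphi'\|_\infty\qquad\text{for all }\theta,\varphi,\varphi'.$$

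Assumption 1 holds throughout. The constant $\Lambda$ measures how strongly the second module depends on $\varphi$, relative to the uncertainty left by the first.

### 2.1 Auxiliary Schemes

**Definition 1.** An *$(m,K)$-scheme* fixes a set $\Phi_0\subset\Phi$ of at most $m$ points and receives the exact values of $w$ on $\Phi_0$. Depending on these values in any way, it specifies a $\sigma$-finite measure space $(U,\eta)$ and measurable rules that do the following for each $u\in U$.

1. Choose $\tilde\theta_1,\dots,\tilde\theta_K$ in turn. After each choice, the entire function $L(\tilde\theta_i,\cdot)$ is revealed and may be used in all later steps.
2. Return a weight $W\ge0$ and a pair $(\theta,\varphi)$ with $\theta\in\{\tilde\theta_1,\dots,\tilde\theta_K\}$.

We require $0<\int W\,d\eta<\infty$ for every $L\in\mathcal L_\Lambda$. The *output law* $P_L$ is the law of $(\theta,\varphi)$ when $u$ has density proportional to $W$ with respect to $\eta$.

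Thus $W$ is the unnormalized density of an augmented target, and nothing is charged for sampling it. Requiring $\theta$ to be one of the evaluated points costs at most one extra point. The definition includes the following.

- The standard posterior, with $u=(\theta,\varphi)$, $W=L(\theta,\varphi)$ and $K=1$.
- The extended target of any pseudo-marginal algorithm (Andrieu and Roberts, 2009) whose state involves at most $K$ values of $\theta$.
- Any ordinary randomized algorithm that uses at most $K$ values of $\theta$, by taking $\eta$ to be a probability measure and $W\equiv1$. Given $\Phi_0$, the $n$th iterate of SACut is of this form with $K\le2n+2$.
- An idealized SACut in which the SAMC weights are exact and the auxiliary values are independent draws from the equal mixture of the $\pi_\varphi$, $\varphi\in\Phi_0$.

Define

$$\mathcal E(m,K)=\inf_{(m,K)\text{-schemes}}\ \sup_{L\in\mathcal L_\Lambda}\|P_L-P_{cut}\|_{TV},\qquad K^*(m,\varepsilon)=\min\{K\ge1:\mathcal E(m,K)\le\varepsilon\}.$$

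The function $\mathcal E$ is nonincreasing in both arguments. Put $\rho(\tau)=-\log(1-e^{-\tau})$, and note that

$$e^{-\tau}\le\rho(\tau)\le\frac1{e^\tau-1}.\tag{1}$$

Theorems 1 and 2 below show that, for $m=k^D$ with $k$ a positive integer,

$$\tfrac12\exp\left[-CK\max\left\{\rho\Big(\tfrac{\Lambda}{(32m)^{1/D}}\Big),\Big(1+\tfrac{c\Lambda}D\Big)^{-D}\right\}\right]\le\mathcal E(m,K)\le\exp\left[1-K\max\left\{\rho\Big(\tfrac{\Lambda}{m^{1/D}}\Big),\Big(1+\tfrac{6\Lambda}D\Big)^{-D}\right\}\right].$$

The lower bound holds for every $m\ge1$. So does the upper bound after doubling the argument of $\rho$, because $\lfloor m^{1/D}\rfloor\ge m^{1/D}/2$. Neither bound involves the dimension of $\theta$.

### 2.2 Two Rejection Schemes

Divide $\Phi$ into $k^D$ equal cubes with centres $\varphi_0^{(i)}$, and let $i(\varphi)$ index the cube containing $\varphi$. Given $\varphi$ and a list of values attached to this cube, we select $\theta$ by classical rejection sampling. Go through the list and accept $\tilde\theta$ with probability

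$$e^{-\Lambda/(2k)}\,\frac{L(\tilde\theta,\varphi)}{L(\tilde\theta,\varphi_0^{(i(\varphi))})}\in[e^{-\Lambda/k},1].\tag{2}$$

Return the first accepted value, or the last value if none is accepted.

The *local scheme* keeps one list of length $K$, attached to the current cube. The *product scheme* keeps a list of length $n=\lfloor K/k^D\rfloor$ for every cube. Relative to $p(\varphi|Z)$, independent priors for the auxiliary values, and the uniform variables needed in (2), their weights are

$$W_{loc}=\prod_{h=1}^K\frac{L(\tilde\theta_h,\varphi_0^{(i(\varphi))})}{w(\varphi_0^{(i(\varphi))})},\qquad W_{prod}=\prod_{i=1}^{k^D}\prod_{h=1}^nL(\tilde\theta_{i,h},\varphi_0^{(i)}).$$

The product scheme needs no values of $w$, since they are absorbed into its normalizing constant. Keeping a component for every index is the product-space idea of Carlin and Chib (1995).

**Theorem 1 (Upper bound).** *For all integers $k,K\ge1$,*

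$$\mathcal E(k^D,K)\le(1-e^{-\Lambda/k})^K,\qquad\mathcal E(0,K)\le(1-e^{-\Lambda/k})^{\lfloor K/k^D\rfloor}.$$

*Consequently $\mathcal E(0,K)\le\exp\{1-K(1+6\Lambda/D)^{-D}\}$.*

*Proof.* See Appendix B.1. The proof does not use the uniformity of $p(\varphi|Z)$. ∎

The product scheme can be run with the auxiliary and main chains of SACut, without adaptation or rounding.

> **Algorithm 1: Product scheme**
>
> At each iteration:
>
> (a) *Auxiliary chains.* Update each $\tilde\theta_{i,h}$ independently with a kernel that has invariant law $\pi_{\varphi_0^{(i)}}$.
>
> (b) *Main chain.* Update $\varphi$ with a kernel that has invariant density $p(\varphi|Z)$. Then select $\theta$ from list $i(\varphi)$ using (2).

If each component chain converges in total variation from every starting point, then so does their product. The law of $(\theta,\varphi)$ then converges to the output law of the product scheme, however slowly the components mix.

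## 3 Optimality Properties

In this section $m,K\ge1$, and we set

$$\tau=\Lambda(32m)^{-1/D},\qquad T=100,\qquad R=e^T.$$

We first turn a scheme into a family of rational functions. We then bound the error of such a family in two regimes. The lemmas are proved in Appendix B.

### 3.1 Reduction to Rational Approximation

**Definition 2.** Functions $f_0,\dots,f_J:\Phi\to(0,\infty)$ are *admissible profiles* if each $\log f_j$ is $\Lambda$-Lipschitz and $\max_{j,\varphi}f_j(\varphi)\le e^\tau\min_{j,\varphi}f_j(\varphi)$.

Suppose that $L(\theta,\cdot)=f_j$ on a set of prior mass $x_j$. Given $\varphi$, the cut distribution assigns this set probability $x_jf_j(\varphi)/\sum_ix_if_i(\varphi)$. The denominator changes with $\varphi$, whereas a scheme has only one normalizing constant.

**Lemma 1 (Common denominator).** *Let $f_0,\dots,f_J$ be admissible and let $\varepsilon>\mathcal E(m,K)$. There exist*

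- *a set $\Phi_1\subset\Phi$ with $\mu(\Phi_1)\ge31/32$;*
- *a nonzero polynomial $Q(x)$ in $x=(x_0,\dots,x_J)$, homogeneous of degree $K$, with nonnegative coefficients;*
- *polynomials $g_j(x,\varphi)$ in $x$, homogeneous of degree $K$ and divisible by $x_j$, whose coefficients are nonnegative integrable functions of $\varphi$,*

*with the following property. Put*

$$\Delta_j(x,\varphi)=\frac{x_jf_j(\varphi)}{\sum_ix_if_i(\varphi)}-\frac{g_j(x,\varphi)}{Q(x)}.$$

*Then, for every $x\in(0,\infty)^{J+1}$,*

$$\sum_j\int_\Phi g_j\,d\mu\le Q(x),\qquad\sum_j\int_{\Phi_1}|\Delta_j|\,d\mu\le2\varepsilon,\qquad\sum_j\int_{\Phi_1}(\Delta_j)_+\,d\mu\le\varepsilon.\tag{3}$$

### 3.2 The Lower Bound

With two profiles, the function to be approximated is $t/(t+a(\varphi))$. The common denominator must nearly vanish at the pole $-a(\varphi)$ for most $\varphi$. This gives the correct order when $\Phi_0$ is large.

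**Lemma 2 (Two profiles).** $\displaystyle\mathcal E(m,K)\ge\frac1{700}\left(\frac{\min\{\tau,1/2\}}{1100}\right)^K.$

When $\Phi_0$ is small, we place a problem of this kind in each of $J$ boxes, with a separate variable $x_j$ for each box. Euler's identity $\sum_jx_j\partial_j\log Q=K$ has nonnegative terms. A typical box therefore receives an effective degree of only $K/J$.

**Lemma 3 (Direct sum).** *Let $k_1,\dots,k_D$ be positive integers, $J=\prod_ik_i$ and $S=\sum_i(k_i-1)$. Suppose that*

$$2\le J\le\frac{e^\tau}{4R},\qquad S\le\frac\Lambda{1040R}.$$

*Then, for an absolute constant $c_1\in(0,1)$,*

$$\mathcal E(m,K)\ge\max\left\{0.7-\frac KJ,\ c_1e^{-400K/J}\right\}.$$

**Theorem 2 (Lower bound).** *There are absolute constants $c,C>0$ such that, under Assumption 1, for all $D,m,K\ge1$ and $\Lambda>0$,*

$$\mathcal E(m,K)\ge\tfrac12e^{-CKI},\qquad I=\max\left\{\rho\big(\Lambda(32m)^{-1/D}\big),\ (1+c\Lambda/D)^{-D}\right\}.$$

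*Proof.* Take $c=1/(2080R)$ and $J^*=\min\{e^\tau,(1+c\Lambda/D)^D\}$. By (1), $I\ge1/J^*$.

Suppose first that $J^*<16R$. Since $\min\{\tau,1/2\}\ge(1-e^{-\tau})/2$, Lemma 2 gives

$$-\log\mathcal E(m,K)\le K(15+\rho(\tau))\le(240R+1)KI.$$

Now suppose that $J^*\ge16R$. Start from $k_1=\dots=k_D=1$ and increase the coordinates by one in cyclic order. Let $J(S)$ be their product after $S$ steps. Then

$$J(S+1)\le2J(S),\qquad J(S)\ge\left(1+\frac S{2D}\right)^D.$$

The second inequality follows from $J(S)=2^S$ when $S\le D$, and from $\lfloor S/D\rfloor\ge S/(2D)$ when $S\ge D$.

Let $S\ge0$ be the largest integer with $S\le\Lambda/(1040R)$ and $J(S)\le e^\tau/(4R)$. One of these conditions fails at $S+1$. In either case $J=J(S)\ge J^*/(8R)\ge2$, so Lemma 3 applies. If $K\le J/5$, it gives $\mathcal E(m,K)\ge1/2$. Otherwise it gives

$$-\log\mathcal E(m,K)\le\left(400+5\log\frac1{c_1}\right)\frac KJ.$$

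Since $1/J\le8RI$, the proof is complete. ∎

For $\varepsilon\le1/4$ we have $\log(1/(2\varepsilon))\ge\frac12\log(1/\varepsilon)$. Theorem 2 therefore implies

$$K^*(m,\varepsilon)\ge\frac{\log(1/\varepsilon)}{2CI}.\tag{4}$$

The first consequence answers, in the worst case, the question of how $m$ must grow with the dimension.

**Corollary 1.** *If $m\ge1$ and $\mathcal E(m,K)\le1/4$, then*

$$K\ge c\left(1+\frac{c\Lambda}D\right)^D\qquad\text{or}\qquad m\ge\frac1{32}\left(\frac\Lambda{\log(CK)}\right)^D.$$

*In particular, if $\Lambda\ge D$ then $\max\{m,K\}\ge ce^{cD}$.*

In several regimes the two theorems match without any rescaling of $m$ or $\Lambda$.

**Corollary 2.** *Let $0<\varepsilon\le1/4$ and let $k$ be a positive integer.*

*(a) If $k\ge\Lambda$, then $(c\Lambda/k)^K\le\mathcal E(k^D,K)\le(\Lambda/k)^K$.*

*(b) If $1\le\Lambda/k\le D$ and $k\ge C$, then*

$$c\,e^{\Lambda/k}\log(1/\varepsilon)\le K^*(k^D,\varepsilon)\le\lceil e^{\Lambda/k}\log(1/\varepsilon)\rceil.$$

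*(c) If $\Lambda\ge2$ and $0\le m\le\frac1{32}\{\Lambda/(D\log\Lambda)\}^D$, then $K^*(m,\varepsilon)$ is of order $\Lambda^D\log(1/\varepsilon)$, with constants depending only on $D$.*

Both corollaries are proved in Appendix B.5. By (a), for fixed $K$, $D$ and $\Lambda$ the best error is of exact order $m^{-K/D}$. Each additional auxiliary value raises the order of accuracy in the grid spacing by exactly one.

## 4 Illustrative Examples

We give two analytical examples. The first measures the gap between the selection rule of SACut and the optimum. The second shows that SAMC can be put to better use than learning $w$ at individual points.

### 4.1 Importance Resampling

Let $\Theta=\Phi=[0,1]$ with a uniform prior. Take $\Phi_0=\{1/2\}$ and $L(\theta,\varphi)=1+\theta|\varphi-1/2|$, so that $L\in\mathcal L_1$. Consider SACut without rounding, and with an ideal auxiliary chain. It draws $K$ independent uniform values and selects one with probability proportional to $L(\tilde\theta_h,\varphi)$.

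Let $\bar L$ be the average of these $K$ likelihood values. Given $\varphi$, the mean of $1/L(\theta,\varphi)$ is $\mathbb E(1/\bar L)$ under this rule and $1/w(\varphi)$ under the cut distribution. Since $w\le5/4$ and $\bar L\le3/2$,

$$\mathbb E\frac1{\bar L}-\frac1w=\mathbb E\frac{(\bar L-w)^2}{w^2\bar L}\ge\frac{32}{75}\cdot\frac{(\varphi-1/2)^2}{12K}.$$

Integrate over $\varphi$ and use $1/L\in[2/3,1]$. The total variation error is at least $1/(113K)$, which is the familiar order of the bias of self-normalized importance sampling.

With the same auxiliary values, rule (2) has error at most $(1-e^{-1})^K$. For error $10^{-6}$, resampling needs more than $8800$ values, while $31$ suffice for rejection. Corollary 2(a) shows that no $(1,K)$-scheme can improve on geometric decay uniformly over $\mathcal L_1$.

### 4.2 Strong Dependence and the Choice of Learned Constants

Fix $D$ and let $\Lambda$ be large. By Corollary 2(c), knowing $w$ at up to a small multiple of $(\Lambda/\log\Lambda)^D$ points reduces the required $K$ by no more than a constant factor. By Theorem 1, knowing it at $\lceil\Lambda\rceil^D$ points reduces $K$ from order $\Lambda^D\log(1/\varepsilon)$ to at most $\lceil e\log(1/\varepsilon)\rceil$. Pointwise marginal likelihoods thus help only when they are known on a nearly complete grid.

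SAMC can also learn the normalizing constants of $r$ arbitrary strata. Its limiting target gives each stratum a prescribed probability. Accordingly, define an *$r$-stratum scheme of order $K$* to be a mixture, with fixed probabilities, of the output laws of $r$ $(0,K)$-schemes.

**Corollary 3.** *Let $\Lambda\ge2$, $1\le r\le\Lambda^D$ and $0<\varepsilon\le1/4$. The least order $K$ of an $r$-stratum scheme with error at most $\varepsilon$ on $\mathcal L_\Lambda$ satisfies*

$$rK\asymp\Lambda^D\log(1/\varepsilon),$$

*with constants depending only on $D$.*

*Proof.* Form the product of the $r$ measure spaces and multiply the $r$ weights. Add an independent index with the mixture probabilities, and return the output of the indexed component. This is a $(0,rK)$-scheme with the same output law, so Corollary 2(c) gives the lower bound.

For the upper bound, take $k=\lceil\Lambda\rceil$ and divide the $k^D$ cubes into $r$ nonempty groups of at most $\lceil k^D/r\rceil$ cubes. Use the product scheme within each group, with lists of length $\lceil e\log(1/\varepsilon)\rceil$. Give each group a probability equal to its volume. Then $\varphi$ is uniform, and the argument of Theorem 1 bounds the error by $\varepsilon$. ∎

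For instance, with about $\Lambda^{D/2}$ learned constants, pointwise marginal likelihoods leave $K$ of order $\Lambda^D\log(1/\varepsilon)$. Stratum constants reduce it to order $\Lambda^{D/2}\log(1/\varepsilon)$.

## 5 Conclusion

For log-Lipschitz likelihoods, the results separate the parts of SACut that can be improved from those that cannot. Its selection rule can be replaced by one that needs only logarithmically many auxiliary values in $1/\varepsilon$. Its need to cover the space of $\varphi$ cannot be avoided, in the worst case, by any augmented target of the form in Definition 1, even with perfect sampling.

There are several limits to these conclusions. The constants in the lower bound are very poor, so it describes orders of growth. The bounds concern the size of a target and not its mixing time; the local scheme in particular may mix slowly. Particular likelihoods, such as those that are smooth in a low-dimensional $\theta$, may be much easier than the worst case, although Remark 1 shows that a Lipschitz condition in $\theta$ need not help when $d$ is large. Finally, Definition 1 excludes signed estimators and unbounded random numbers of evaluations. It covers chains with an unknown stationary density, such as nested MCMC, only through their finite iterates.

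# Appendices

## A Approximation of a Moving Pole

The first lemma is a weak Remez inequality, in an integrated form.

**Lemma 4.** *Let $F(t,\varphi)$ be a polynomial in $t$ of degree at most $n$, where $n\ge1$, with coefficients in $L^1(\nu)$. Let $E\subset[-3,3]$ be closed with $|E|>0$. Then*

$$\int\sup_{|t|\le3}|F(t,\varphi)|\,d\nu\le\left(\frac{12e}{|E|}\right)^n\sup_{t\in E}\int|F(t,\varphi)|\,d\nu.$$

*Taking $\nu$ to be a point mass gives the same bound for scalar polynomials.*

*Proof.* Let $t_0=\min E$. For $1\le i\le n$, let $t_i$ be the least $t$ with $|E\cap[-3,t]|=i|E|/n$. These points lie in $E$ and satisfy $|t_i-t_h|\ge|i-h||E|/n$. Their Lagrange basis polynomials $l_i$ therefore satisfy

$$\sum_{i=0}^n\sup_{|t|\le3}|l_i(t)|\le\left(\frac{6n}{|E|}\right)^n\sum_{i=0}^n\frac1{i!(n-i)!}=\frac1{n!}\left(\frac{12n}{|E|}\right)^n\le\left(\frac{12e}{|E|}\right)^n.$$

Apply this to $F(t,\varphi)=\sum_il_i(t)F(t_i,\varphi)$. ∎

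The next lemma measures a denominator by its growth instead of its degree. Growth is the quantity that we can divide among the boxes in Lemma 3.

**Lemma 5.** *Let $(B,\nu)$ be a measure space with $1/2\le\nu(B)\le1$. Let $a:B\to[1,3]$ satisfy $\nu(a\in E)\le2|E|$ for all Borel sets $E$. Let $q(t)$ be a nonzero polynomial with nonnegative coefficients, and let $g(t,\varphi)$ be a polynomial in $t$ with nonnegative integrable coefficients. Put*

$$\delta(t)=\int_B\left|\frac{g(t,\varphi)}{q(t)}-\frac t{t+a(\varphi)}\right|d\nu,\qquad\bar\delta=\frac1T\int_1^R\delta(t)\frac{dt}t.$$

*Then $\bar\delta\ge c_0\{q(1)/q(R)\}^2$, where $c_0=e^{-10}(146T)^{-2}$.*

*Proof.* Rescale $q$ and $g$ so that $q(1)=1$, and put $G=q(R)\ge1$. We may assume $\bar\delta\le1$.

Since $\int_1^3\delta(t)dt\le3T\bar\delta$, the closed set $E=\{t\in[1,3]:\delta(t)\le3T\bar\delta\}$ has $|E|\ge1$. There is also a point $t_*\in[R/e,R]$ with $\delta(t_*)\le T$. At this point,

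$$\int g(t_*,\varphi)\,d\nu\le(1+T)q(t_*)\le2TG.$$

For $n\ge1$, let $q_n$ and $g_n$ consist of the terms of $q$ and $g$ of degree less than $n$. The coefficients are nonnegative and $3/t_*\le e^{-97}$. Hence, for $|t|\le3$,

$$|q(t)-q_n(t)|\le Ge^{-97n},\qquad\int|g(t,\varphi)-g_n(t,\varphi)|\,d\nu\le2TGe^{-97n}.\tag{5}$$

Consider $F(t,\varphi)=(t+a(\varphi))g_n(t,\varphi)-tq_n(t)$, which has degree at most $n$. For $t\in E$, (5) gives

$$\int|F(t,\varphi)|\,d\nu\le6G\delta(t)+12TGe^{-97n}+3Ge^{-97n}\le18TG(\bar\delta+e^{-97n}).$$

At the pole, $F(-a(\varphi),\varphi)=a(\varphi)q_n(-a(\varphi))$. Since $a\ge1$, Lemma 4 yields

$$V:=\int|q_n(-a(\varphi))|\,d\nu\le(12e)^n\,18TG(\bar\delta+e^{-97n}).$$

By Markov's inequality, $|q_n(-a)|\le4V$ on a set of $\nu$-measure at least $1/4$. By the hypothesis on $a$, the closed set $\{t\in[-3,-1]:|q_n(t)|\le4V\}$ has length at least $1/8$. A second use of Lemma 4 gives $q_n(1)\le4V(96e)^n$. Since $12e\cdot96e<e^{10}$, combining this with (5) gives

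$$1=q(1)\le73TG\,e^{10n}(\bar\delta+e^{-97n}).$$

Let $n$ be the least integer with $e^{87n}\ge146TG$. Then $\bar\delta\ge e^{-10n}/(146TG)$. By minimality, $e^{10n}\le e^{10}\cdot146TG$, and the result follows. ∎

## B Proofs of the Main Text

### B.1 Proof of Theorem 1

Under either scheme, $\varphi$ has density $p(\varphi|Z)$. Given $\varphi$, the entries of the list in use are independent with law $\pi_{\varphi_0^{(i(\varphi))}}$. The range in (2) follows from $\|\varphi-\varphi_0^{(i(\varphi))}\|_\infty\le1/(2k)$.

Conditionally on some acceptance, the first accepted value has law $\pi_\varphi$. A list of length $n$ has no acceptance with probability at most $(1-e^{-\Lambda/k})^n$. This proves the first two bounds; the second is trivial when $K<k^D$.

For the last claim, take $k=\lceil\Lambda/D\rceil$. If $\Lambda\le D$, then $k^De^{\Lambda/k}=e^\Lambda\le(1+2\Lambda/D)^D$. If $\Lambda>D$, then $k^De^{\Lambda/k}\le(2e\Lambda/D)^D$. Both are at most $(1+6\Lambda/D)^D$. Finally,

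$$(1-e^{-\Lambda/k})^{\lfloor K/k^D\rfloor}\le\exp\{1-Kk^{-D}e^{-\Lambda/k}\}.\qquad∎$$

### B.2 Proof of Lemma 1

Fix a scheme with worst-case error $\varepsilon_0<\varepsilon$.

*Making the marginal likelihoods uninformative.* Let

$$\Phi_1=\{\varphi\in\Phi:\Lambda\operatorname{dist}(\varphi,\Phi_0)\ge\tau/2\}.$$

Its complement is covered by $m$ cubes of side $\tau/\Lambda$, so it has measure at most $1/32$. Multiply the profiles by a common constant so that $|\log f_j|\le\tau/2$. This does not affect $\Delta_j$. Define

$$\log\ell_j=\max\big\{-\Lambda\operatorname{dist}(\cdot,\Phi_0),\ \min\{\log f_j,\ \Lambda\operatorname{dist}(\cdot,\Phi_0)\}\big\}.$$

Then $\log\ell_j$ is $\Lambda$-Lipschitz and $|\log\ell_j|\le\tau/2$. Moreover, $\ell_j=f_j$ on $\Phi_1$ and $\ell_j=1$ on $\Phi_0$.

*A finite family of likelihoods.* Let $n\ge\max\{K,2\}$. Since the prior has a density, parallel hyperplanes divide $\Theta$ into slabs $\Theta_1,\dots,\Theta_n$ of prior mass $1/n$. Choose a continuous $b:\Theta\to[0,1]$ that vanishes on these hyperplanes and equals $1$ outside a set of prior mass at most $1/n$. For a labelling $\chi\in\{0,\dots,J\}^n$, set

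$$L_\chi(\theta,\varphi)=\ell_{\chi_i}(\varphi)^{b(\theta)},\qquad\theta\in\Theta_i.$$

Every $L_\chi$ belongs to $\mathcal L_\Lambda$ and has $w=1$ on $\Phi_0$. The scheme therefore uses the same measure space and the same rules for every $\chi$.

Give $\theta\in\Theta_i$ the label $\chi_i$. Let $M_\chi$ be the image of $W\,d\eta$ under the map from $u$ to the pair (label of the output $\theta$, output $\varphi$). Write $|M_\chi|$ for its total mass. Let $P^\chi$ be the law of the same pair under the cut distribution for $L_\chi$. Then

$$\big\|M_\chi-|M_\chi|P^\chi\big\|_{TV}\le\varepsilon_0|M_\chi|.\tag{6}$$

For a positive probability vector $x$, let $P^x$ be the law on $\{0,\dots,J\}\times\Phi$ with density $x_j\ell_j(\varphi)/\sum_ix_i\ell_i(\varphi)$. Let $\hat x$ be the vector of label frequencies in $\chi$. For each $\varphi$, the vector of unnormalized posterior masses of the labels is within $e^{\tau/2}(\|\hat x-x\|_1+1/n)$ of $(x_j\ell_j(\varphi))_j$ in $\ell^1$ norm. The entries of the latter vector sum to at least $e^{-\tau/2}$. Normalizing both vectors gives

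$$\|P^\chi-P^x\|_{TV}\le e^\tau(\|\hat x-x\|_1+1/n).\tag{7}$$

*Averaging over labels.* Let the labels be independent with law $x$. For fixed $u$, the run of the scheme is determined by adaptively reading at most $K$ labels. At the end, read further labels in index order until exactly $K$ distinct coordinates of $\chi$ have been read.

The sequence $s\in\{0,\dots,J\}^K$ of answers has probability $\prod_hx_{s_h}$. The weight, the output $\varphi$ and the output label are functions of $(u,s)$ that do not depend on $x$. The output label occurs in $s$. Therefore

$$\Gamma_x:=\mathbb EM_\chi=\sum_{|\alpha|=K}x^\alpha\gamma_\alpha,$$

where the $\gamma_\alpha$ are nonnegative measures that do not depend on $x$, and $\gamma_\alpha(\{j\}\times\Phi)=0$ when $\alpha_j=0$. These measures are finite because there are finitely many labellings. Let $Q(x)=\mathbb E|M_\chi|>0$ be the total mass of $\Gamma_x$.

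Given $u$ and $s$, the $n-K$ unread labels are still independent with law $x$. Hence

$$\mathbb E\big(\|\hat x-x\|_1\,\big|\,u,s\big)\le\frac{2K}n+\sum_j\sqrt{\frac{x_j}n}\le\frac{2K}n+\sqrt{\frac{J+1}n}.$$

Since the weight depends only on $(u,s)$, we may multiply by it, average over $s$ and integrate over $u$. This bounds $\mathbb E(|M_\chi|\,\|\hat x-x\|_1)$ by $Q(x)$ times the right-hand side. With (6) and (7) we obtain

$$\left\|\frac{\Gamma_x}{Q(x)}-P^x\right\|_{TV}\le\varepsilon_0+e^\tau\left(\frac{2K+1}n+\sqrt{\frac{J+1}n}\right).\tag{8}$$

Choose $n$, independently of $x$, so that this is at most $\varepsilon$. By homogeneity the bound extends to all $x\in(0,\infty)^{J+1}$.

Finally, define $g_j(x,\varphi)$ by taking the coefficient of $x^\alpha$ to be the density of the absolutely continuous part of $\gamma_\alpha(\{j\}\times\cdot)$. The first inequality in (3) is immediate. The other two follow from (8), since $\ell_j=f_j$ on $\Phi_1$. ∎

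**Remark 1.** Let the prior be uniform on $\Theta=([0,1/3]\cup[2/3,1])^d$. We may then replace the slabs by the $n=2^d$ components of $\Theta$ and take $b\equiv1$. Every $\log L_\chi$ is then also $3\Lambda$-Lipschitz in $\theta$ for the supremum norm. Lemmas 2 and 3 use $J\le e^\Lambda$. By (8), the bound of Theorem 2 therefore holds for this smaller class after subtracting $5Ke^{2\Lambda}2^{-d/2}$.

### B.3 Proof of Lemma 2

Put $\beta=\min\{\tau,1/2\}\le\Lambda$ and $a(\varphi)=e^{\beta\varphi_1}\in[1,2]$. The profiles $f_0=a$ and $f_1=1$ are admissible. Let $\varepsilon>\mathcal E(m,K)$, apply Lemma 1, and set

$$q(t)=Q(1,t),\qquad F(t,\varphi)=(t+a(\varphi))\,g_1((1,t),\varphi)-tq(t).$$

By (3), $\int_{\Phi_1}|F(t,\varphi)|\,d\mu\le10\varepsilon q(3)$ for $t\in[1,3]$. The degree of $F$ is at most $K+1$, and $F(-a,\varphi)=aq(-a)$. Lemma 4 gives

$$V:=\int_{\Phi_1}|q(-a(\varphi))|\,d\mu\le10\varepsilon\,q(3)(6e)^{K+1}.$$

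By Markov's inequality, $|q(-a)|\le4V$ on a subset of $\Phi_1$ of measure at least $1/2$. Since $\partial a/\partial\varphi_1\ge\beta$, the set $\{t\in[-2,-1]:|q(t)|\le4V\}$ has length at least $\beta/2$. Lemma 4 now gives $q(3)\le4V(24e/\beta)^K$. As $q(3)>0$, it follows that

$$1\le240e\,\varepsilon\,(144e^2/\beta)^K.$$

Use $240e<700$ and $144e^2<1100$, and let $\varepsilon$ decrease to $\mathcal E(m,K)$. ∎

### B.4 Proof of Lemma 3

*The profiles.* Divide coordinate $i$ of $\Phi$ into $k_i$ equal intervals. This gives boxes $B_1,\dots,B_J$ of measure $1/J$. Let

$$\lambda=\Lambda/4,\qquad\psi_j(\varphi)=e^{-\lambda\operatorname{dist}(\varphi,B_j)},\qquad\zeta=\sum_{j=1}^J\psi_j-1\ge0.$$

Since $k_i\le2(k_i-1)$ whenever $k_i\ge2$,

$$\mu\{\varphi\in\Phi:\operatorname{dist}(\varphi,B_j)\le s\}\le\frac1J\prod_{i:k_i\ge2}(1+2sk_i)\le\frac{e^{4sS}}J.$$

Integrating against $\lambda e^{-\lambda s}ds$ and summing over $j$ gives

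$$\int_\Phi\zeta\,d\mu\le\frac{4S}{\lambda-4S}\le\frac1{64R},\tag{9}$$

where the last step uses $S\le\Lambda/(1040R)$.

Since $J\ge2$, we have $S\ge1$ and $k_1\le2S\le\Lambda$. Let $N$ be the largest multiple of $k_1$ not exceeding $\Lambda$, so that $\Lambda/2\le N\le\Lambda$. Let $f_0$ be the function of $\varphi_1$ that alternates between the values $1$ and $2$ at $0,1/N,\dots,1$ and is linear in between. For $j\ge1$, let

$$f_j=\max\{\psi_j,\ 1/(2RJ)\}.$$

All the logarithms are $\Lambda$-Lipschitz, and the ratio of any two values is at most $4RJ\le e^\tau$. The profiles are therefore admissible.

Let $\varepsilon>\mathcal E(m,K)$ and apply Lemma 1. Put $\Phi_2=\Phi_1\cap\{\zeta\le1/(2R)\}$. By (9) and Markov's inequality, $\mu(\Phi_2)\ge15/16$.

*The poles.* Set $x_0=1$ and let $x_1,\dots,x_J\in[1,R]$. For $j\ge1$ define

$$a_j(\varphi)=f_0(\varphi)+\min\Big\{1,\sum_{i\ne0,j}x_if_i(\varphi)\Big\}\in[1,3].$$

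This does not depend on $x_j$. On $B_j\cap\Phi_2$ we have $f_j=1$ and $\sum_{i\ne0,j}x_if_i\le R\{\zeta+1/(2R)\}\le1$. Hence

$$\frac{x_jf_j}{\sum_ix_if_i}=\frac{x_j}{x_j+a_j}\qquad\text{on }B_j\cap\Phi_2.\tag{10}$$

The sum in the definition of $a_j$ has a $\lambda$-Lipschitz logarithm, so its minimum with $1$ is $\lambda$-Lipschitz. Also $\lambda\le N/2$. On each segment of length $1/N$ in the first coordinate on which $f_0$ is linear, it follows that

$$|a_j(\varphi)-a_j(\varphi')|\ge\tfrac N2|\varphi_1-\varphi_1'|.$$

Thus $\{a_j\in E\}$ occupies at most a fraction $2|E|$ of each such segment. Because $k_1$ divides $N$, the box $B_j$ is a union of such segments. Fubini's theorem gives

$$J\mu(B_j\cap\{a_j\in E\})\le2|E|.\tag{11}$$

*Dividing the degree.* Let $y_j=\log x_j$, $1\le j\le J$, be independent and uniform on $[0,T]$. Put $v_j=\partial\log Q/\partial y_j$. Nonnegativity of the coefficients and Euler's identity give

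$$v_j\ge0,\qquad\sum_{j=1}^Jv_j\le K.\tag{12}$$

*The exponential bound.* Let $\mathcal J$ be the set of $j$ with $J\mu(B_j\cap\Phi_2)\ge1/2$. Since $\mu(\Phi_2)\ge15/16$, we have $\#\mathcal J\ge J/2$.

Fix $j\in\mathcal J$ and all coordinates of $x$ except $t=x_j$. By (10) and (11), Lemma 5 applies with $\nu=J\mu$ on $B_j\cap\Phi_2$, $a=a_j$, $q=Q$ and $g=g_j$. Since $\log\{q(R)/q(1)\}=\int_0^Tv_j\,dy_j$, it gives

$$\frac1T\int_0^T\int_{B_j\cap\Phi_2}|\Delta_j|\,d\mu\,dy_j\ge\frac{c_0}J\exp\left(-2\int_0^Tv_j\,dy_j\right).$$

Average over the remaining coordinates and sum over $j\in\mathcal J$. By (3), two uses of Jensen's inequality, and (12),

$$2\varepsilon\ge\frac{c_0}J\sum_{j\in\mathcal J}e^{-2T\,\mathbb Ev_j}\ge\frac{c_0}2\exp\left(-\frac{2TK}{\#\mathcal J}\right)\ge\frac{c_0}2e^{-400K/J}.$$

This is the second bound, with $c_1=c_0/4$.

*The linear bound.* Put $h_j=JQ^{-1}\int_{B_j}g_j\,d\mu$. By (3), $\sum_{j\ge1}h_j\le J$. Since $g_j$ is divisible by $x_j$ and has nonnegative coefficients,

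$$\frac{\partial h_j}{\partial y_j}\ge(1-v_j)h_j.$$

Let $H(h)=\int_0^hds/\max\{s,1\}$, so that $0\le H(h)\le h$. Then

$$\frac{\partial H(h_j)}{\partial y_j}\ge(1-v_j)\min\{h_j,1\}\ge\min\{h_j,1\}-v_j.$$

Integrate over $y_j\in[0,s]$, where $s\in[T-10,T]$, and bound $\min\{h_j,1\}$ by $1$ on $[s,T]$. Averaging the result over $s$ gives

$$\int_0^T\min\{h_j,1\}\,dy_j\le10+\frac1{10}\int_0^Th_j\,dy_j+\int_0^Tv_j\,dy_j.$$

Divide by $T=100$ and average over the other coordinates and over $j$. By (12),

$$\frac1J\sum_{j=1}^J\mathbb E\min\{h_j,1\}\le0.2+\frac KJ.\tag{13}$$

Now let $A_j=\int_{B_j\cap\Phi_2}x_j/(x_j+a_j)\,d\mu$. We have $A_j\le1/J$, and by (10) also $A_j\le h_j/J+\int_{\Phi_1}(\Delta_j)_+\,d\mu$. Therefore (3) and (13) give

$$\sum_{j=1}^J\mathbb EA_j\le0.2+\frac KJ+\varepsilon.$$

On the other hand, $x_j/(x_j+a_j)\ge1-3/x_j$ and $\mathbb E(1/x_j)\le1/T$. Hence $\sum_j\mathbb EA_j\ge15/16-0.03>0.9$, and so $\varepsilon\ge0.7-K/J$. Let $\varepsilon$ decrease to $\mathcal E(m,K)$ in both bounds. ∎

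### B.5 Proofs of Corollaries 1 and 2

*Corollary 1.* Theorem 2 gives $CKI\ge\log2$. If the maximum defining $I$ is attained by its second term, the first alternative follows. Otherwise (1) gives $e^\tau\le1+CK/\log2$. After enlarging $C$, this reads $\Lambda(32m)^{-1/D}\le\log(CK)$, which is the second alternative.

Now let $\Lambda\ge D$. The first alternative gives $K\ge c(1+c)^D$. Under the second, either $CK\ge e^{D/2}$ or $m\ge2^D/32$. ∎

*Corollary 2.* (a) For $m=k^D$ and $k\ge\Lambda$, we have $\min\{\tau,1/2\}\ge\Lambda/(32k)$. Apply Lemma 2 and Theorem 1.

(b) Put $\tau_0=\Lambda/k\in[1,D]$. Since $32^{-1/D}\ge1-(\log32)/D$, we have $\tau\ge\max\{\tau_0-\log32,\ 1/32\}$. By (1), $\rho(\tau)\le Ce^{-\tau_0}$. If $k\ge2/c$, with $c$ as in Theorem 2, then

$$(1+c\Lambda/D)^D\ge(1+2\tau_0/D)^D\ge e^{\tau_0}.$$

Thus $I\le Ce^{-\tau_0}$, and (4) gives the lower bound. The upper bound follows from Theorem 1.

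(c) For $m\ge1$, the hypothesis gives $\tau\ge D\log\Lambda$. By (1), $\rho(\tau)\le2\Lambda^{-D}$, so $I\le C_D\Lambda^{-D}$ for a constant $C_D$ depending only on $D$. For $m=0$, use $\mathcal E(0,K)\ge\mathcal E(1,K)$. At $m=1$ we have $\tau\ge\Lambda/32$, and again $I\le C_D\Lambda^{-D}$. In both cases (4) gives the lower bound. The product scheme with $k=\lceil\Lambda\rceil$ and lists of length $\lceil e\log(1/\varepsilon)\rceil$ gives the upper bound. ∎
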